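# Large Dimensional Kernel Ridge Regression: Learning the Product Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed kernel needs order $d^r$ samples to learn a product of $r$ unknown coordinates of a $d$-dimensional input. We study kernel ridge regression (KRR) with the Gaussian product kernel when its $d$ bandwidths are trained by gradient flow on the marginal likelihood. The coordinates are i.i.d., symmetric and sub-Gaussian, and $n\asymp d^\gamma$ for a non-integer $\gamma>1$. We determine the gradient asymptotically and follow the flow for a polynomially long time. Three phenomena appear.

1. Unless the coordinates are Rademacher, sparse interactions of *every* fixed degree are learned from $d^{1+\epsilon}$ samples.
2. For these inputs, success comes in *periodic windows*. An interaction of degree $r$ is learned if $\gamma>(r-1)\{\gamma\}$ and is missed entirely if $\gamma<(r-1)\{\gamma\}$, where $\{\gamma\}$ is the fractional part.
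3. For Rademacher coordinates the threshold is $\gamma=r-1$, although the untrained kernel has the same limiting error for all these input laws.

## 1 Introduction

KRR with a fixed kernel is well understood in the large dimensional regime $n\asymp d^\gamma$. With standard kernels it fits the polynomials of degree below $\gamma$ and nothing more (Ghorbani et al., 2021; Mei et al., 2022). Under source conditions its rates show plateaus and multiple descent (Zhang et al., 2025). Zhou, Li, Cheng and Lin (2026) carried these rates over to product kernels by an argument that uses only eigenvalues. They end by asking what adaptive kernels, in the spirit of Li and Lin (2025), can gain in large dimensions.

A product kernel has a built-in way to adapt, since each factor has its own bandwidth. Fitting the bandwidths by marginal likelihood is called automatic relevance determination. It is standard in kriging and Gaussian process regression (Welch et al., 1992; Neal, 1996; Rasmussen and Williams, 2006; see Cai, 2026, for a survey). The objective is nonconvex, and we know of no analysis of its training dynamics when $n\asymp d^\gamma$. We therefore ask: *what does a product kernel learn when its bandwidths are trained, and is the answer still insensitive to the eigenfunctions?*

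### 1.1 Contributions and Related Works

**The likelihood gradient in large dimensions.** Theorem 3.2 gives the gradient for an arbitrary sparse response. Besides the expected signal term, it contains a term of constant order driven by the covariance between $x_j^2$ and the *squared* residual. This term is present even when the fitted function is asymptotically zero.

**Nearly linear sample size for every degree.** Theorem 4.2 shows that the flow learns every sparse multilinear polynomial from $d^{1+\epsilon}$ non-Rademacher samples. For Gaussian inputs it also covers sparse Hermite targets. One sample is used throughout, and the algorithm is told neither the degree nor the support.

The closest earlier result is due to Zhu et al. (2025). Their reweighted kernel machine uses a bandwidth derivative like the quadratic term in our gradient, and draws fresh data in each round. On the hypercube it learns an interaction of degree $r$ from $d^{r-1+\epsilon}$ samples. Zhu et al. (2026) recover subspaces from gradient outer products. Ruan et al. (2021) recover main effects and hierarchical interactions with weighted Laplace kernels.

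For neural networks, the exponent $r-1$ appears in Abbe et al. (2023). Reusing data can lower it by transforming the labels implicitly (Dandi et al., 2024; Lee et al., 2024). Squaring the labels on purpose is an older device (Andoni et al., 2014), and a method built on it can use fewer than $d$ samples. Our result is that ordinary likelihood training produces this statistic by itself.

**A sharp and non-monotone phase diagram.** Theorem 4.3 gives the matching negative result and the exact location at which the bandwidths stall. A polynomially larger sample can turn a consistent predictor into a trivial one.

**Notations.** We write $\|\cdot\|_q$ for the $L^q$ norm under the input law, $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product, and $|\cdot|$ for Euclidean or Hilbert norms. Constants $c,C>0$ do not depend on $d$, which is taken large.

An event holds *with high probability* if its complement has probability $O(d^{-D})$ for every $D$. We write $\zeta\prec u$, or $\zeta=O_\prec(u)$, if $(\mathbb E|\zeta|^q)^{1/q}\le C_{q,\delta}d^\delta u$ for all $q\ge1$ and $\delta>0$. This implies $|\zeta|\le d^\delta u$ with high probability. All such bounds are uniform in the indices and bandwidths under consideration.

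## 2 Preliminaries

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(x,y)\in\mathbb R^d\times\mathbb R$. Put $f(x)=\mathbb E[y\mid x]$ and $\xi=y-f(x)$.

**Assumption 2.1.** We have $x\sim\nu^{\otimes d}$, where $\nu$ is a fixed symmetric sub-Gaussian law of variance one. Also $n\asymp d^\gamma$, where $\gamma=p+t$ with an integer $p\ge1$ and $0<t<1$.

Let $m_4=\mathbb Ex_1^4$. Then $m_4\ge1$, with equality only for the Rademacher law.

**Assumption 2.2.** There is a set $A$ of fixed size such that $(x_A,y)$ has a fixed law and is independent of the remaining coordinates. All moments of $y$ are finite, and $\sigma^2=\mathbb E\xi^2>0$.

For $b\in(0,\infty)^d$, the Gaussian product kernel is
$$k_b(x,x')=\prod_{j=1}^d e^{-b_j(x_j-x_j')^2/2}.$$
Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS) on the support of $\nu^{\otimes d}$. Let $T$ be its integral operator, with product eigenpairs $(\lambda_\beta,\phi_\beta)$ indexed by multi-indices. Mercer's expansion holds on this support (Steinwart and Scovel, 2012).

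Fix $\rho>0$ and set
$$K=(k_b(X_i,X_l))_{i,l},\qquad R=(K+\rho I)^{-1},\qquad \alpha=RY,\qquad \hat f_b=\sum_i\alpha_ik_b(X_i,\cdot).$$
Thus $\hat f_b$ is KRR with regularization parameter $\rho/n$.

Consider the working model $Y\sim N(0,s^2(K+\rho I))$. Maximizing its likelihood over $s^2$ leaves the usual criterion
$$\mathcal L(b)=\log\frac{Y^\top RY}{n}+\frac1n\log\det(K+\rho I).$$
Its negative gradient is
$$G_j(b)=-\frac{\partial\mathcal L}{\partial b_j}=\frac{\alpha^\top(\partial_jK)\alpha}{Y^\top\alpha}-\frac1n\operatorname{tr}(R\,\partial_jK).\tag{1}$$

Fix $\theta>0$. We train the kernel by
$$b_j=\frac\theta d+w_j^2,\qquad \frac{dw}{d\tau}=-\frac14\nabla_w\mathcal L,\qquad w_j(0)=n^{-2}.\tag{2}$$
With $v_j=w_j^2$, this reads $\dot v_j=v_jG_j$.

**Remark 2.3.** The scaling $\theta/d$ is that of Zhou et al. (2026). It is also the one recommended for high dimensional Gaussian processes by Hvarfner et al. (2024). The kernel in (2) is this fixed kernel times a trainable Gaussian factor that starts close to one.

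## 3 Main Results

We first describe the gradient when the bandwidth parameters in $A$ are allowed to grow polynomially.

**Definition 3.1.** Let $\pi_l=e^{-\theta}\theta^l/l!$ and $\pi_>=\sum_{l>p}\pi_l$. Put
$$\bar\rho=\rho+\pi_>,\qquad \kappa=\frac{\pi_p}{\bar\rho},\qquad b_0=\frac{\bar\rho e^\theta}{\theta^p}\,\frac{d^p}{n}\asymp d^{-t}.$$
For fixed $a\in(0,1)$, let
$$\mathcal B_a=\{b:\ b_j=\theta/d\text{ for }j\notin A,\ \ \theta/d\le b_j\le d^{-a}\text{ for }j\in A\},$$
$$\varepsilon=d^{-t/2}+d^{-(1-t)/2}+d^{-a}.$$
The operator $S=\bar\rho(\bar\rho+nT)^{-1}$ has eigenvalues $s_\beta=\bar\rho/(\bar\rho+n\lambda_\beta)$. Define the population fit $f_b=(I-S)f$ and its residual $\tilde y=y-f_b(x)$. Let
$$Z=\mathbb E[y\tilde y]\in[\sigma^2,\mathbb Ey^2],\qquad \chi_j=\frac{\mathbb E[x_j^2\tilde y^2]}{Z}-1,\qquad \Gamma_j=\mathbb E[x_j^2\tilde yf_b(x)].$$
Finally, with $\bar\alpha(x)=\mathbb E[\alpha_1\mid X_1=x]$, define the signal term
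$$\Sigma_j=n\bar\rho\,\langle x_j\bar\alpha,T(x_j\bar\alpha)\rangle\ge0 .$$

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, for each $b\in\mathcal B_a$, with high probability all $j\le d$ satisfy
$$\left|G_j(b)-\frac{\Sigma_j-\Gamma_j}{Z}-\kappa\,\frac{\chi_j-b_j/b_0}{(1+b_j/b_0)^2}\right|\le\varepsilon^{1/3}(1+\Sigma_j).\tag{3}$$

The signal term is controlled by the coefficients of the target.

**Proposition 3.3.** In the same setting, $g=(\bar\rho+nT)\bar\alpha$ satisfies $\|g-f\|_2\prec\varepsilon$. Write $g_\beta=\langle g,\phi_\beta\rangle$ and $\mathcal E=\sum_\beta g_\beta^2s_\beta(1-s_\beta)$. Then
$$\Sigma_j\ge\frac1{b_j}\sum_{\beta:\,\beta_j\ge1}g_\beta^2s_\beta(1-s_\beta)-C\mathcal E,\qquad \sum_{j=1}^db_j\Sigma_j\le\mathcal E\log d+n^{-2}.$$

**Elaboration of (3).** The term containing $\chi_j$ has a simple interpretation. Suppose nothing has been fitted yet. Consider the roughly $d^p/p!$ features $x_jx_{l_1}\cdots x_{l_p}$ with $l_1,\dots,l_p\notin A$. Their empirical correlations with $y$ have mean zero and variance $\mathbb E[x_j^2y^2]/n$.

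The working model expects pure noise to give variance $\mathbb Ey^2/n$, so it reads any excess as signal. It raises $b_j$ until the prior variance of these features accounts for the excess, which happens at $b_j=\chi_jb_0$. A relevant coordinate is thus lifted from $1/d$ to order $d^{-t}$ by features that are all uncorrelated with $y$.

**Remark 3.4.** The shift from $\rho$ to $\bar\rho$ is the self-induced regularization of Ghorbani et al. (2021) and Mei et al. (2022). Their approximation of $K$ in operator norm does not by itself give (3), because $\partial_jK$ amplifies the resulting error in $\alpha$. We use a leave-one-out argument for an RKHS-valued statistic instead.

## 4 Applications to Learning Sparse Polynomials

Let $h_l$ be the normalized Hermite polynomials, so that $h_0=1$ and $h_1(x)=x$. Put $h_\beta(x)=\prod_jh_{\beta_j}(x_j)$.

**Assumption 4.1.** We have $f=\sum_{\beta\in\mathcal I}f_\beta h_\beta$, where $\mathcal I$ is a finite family of multi-indices supported on $A$ and each $f_\beta\ne0$. Moreover, one of the following holds.

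- **(a)** $f$ is multilinear, that is, $\mathcal I\subset\{0,1\}^A$.
- **(b)** $\nu$ is Gaussian, and no two members of $\mathcal I$ differ by twice a coordinate vector.

Define
$$\omega=\begin{cases}t,&m_4>1,\\ 1,&m_4=1.\end{cases}$$

**Theorem 4.2 (learning).** Suppose Assumptions 2.1, 2.2 and 4.1 hold, $\xi$ is independent of $x$, and $f$ has degree $r\ge1$. If
$$\gamma>(r-1)\omega,$$
then for every $\epsilon>0$ there are $c,C>0$ such that, with high probability, for all $C\log d\le\tau\le d^c$,
$$\|\hat f_{b(\tau)}-f\|_2^2\le d^{-\min\{t,\;1-t,\;2\gamma/(r+1)\}+\epsilon}.$$
During this time every $j\notin A$ satisfies $v_j\le2n^{-4}$.

Next we give the converse. It allows heteroscedastic noise and also $f=0$.

**Theorem 4.3 (stalling).** Suppose Assumptions 2.1, 2.2 and 4.1(a) hold, and every term of $f$ has degree at least $r$. If
$$\gamma<(r-1)\omega,$$
then there is $c>0$ such that, for every $\epsilon>0$, the following hold with high probability.

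1. $\|\hat f_{b(\tau)}\|_2\le d^{-c}$ for all $\tau\le d^c$.
2. For all $j$ and all $\log^2d\le\tau\le d^c$,
$$\left|\frac{b_j(\tau)}{b_0}-\max\{\chi_j^*,0\}\right|\le\epsilon,\qquad\text{where }\ \chi_j^*=\frac{\operatorname{Cov}(y^2,x_j^2)}{\mathbb Ey^2}.$$

**Corollary 4.4.** Under Assumptions 2.1 and 2.2, let $f$ be multilinear and homogeneous of degree $r$, with independent noise. For some $c>0$, uniformly over $\log^2d\le\tau\le d^c$,
$$\|\hat f_{b(\tau)}-f\|_2^2\ \xrightarrow{\ \mathbb P\ }\ \begin{cases}0,&\gamma>(r-1)\omega,\\ \|f\|_2^2,&\gamma<(r-1)\omega.\end{cases}$$

**Remark 4.5.** Both theorems also hold for the discrete updates $v_j\leftarrow v_j\exp(n^{-4}G_j)$. Learning then takes $O(n^4\log d)$ steps, whatever the degree. If the weight decay $d^{-c}|w|^2$ is added to $\mathcal L$, Theorem 4.3 holds with no upper limit on $\tau$. See Appendix B.7.

**Breaking the polynomial barrier.** With any fixed kernel, the predictor lies in an $n$-dimensional space that does not depend on the labels. By Bessel's inequality, its error averaged over the $\binom dr$ interactions of degree $r$ is at least $1-n/\binom dr$ (compare Kamath et al., 2020). When $m_4>1$ and $r\ge3$, the trained kernel succeeds for every $\gamma\in(1,1+\frac1{r-2})$.

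**Periodic learning windows.** When $m_4>1$ and $r\ge3$, the condition for success is $t<p/(r-2)$. A larger $t$ lowers the level $d^{-t}$ to which the relevant $b_j$ are lifted. At that level the signal term has order $nd^{-t(r-1)}$, and it takes over only if this quantity is large. For $f=x_1\cdots x_6$ and non-integer $\gamma$, the limiting errors are as follows.

| Range of $\gamma$ | Untrained | Trained, $m_4>1$ | Trained, Rademacher |
|---|---|---|---|
| $(1,1.25)$ | 1 | **0** | 1 |
| $(1.25,2)$ | 1 | 1 | 1 |
| $(2,2.5)$ | 1 | **0** | 1 |
| $(2.5,3)$ | 1 | 1 | 1 |
| $(3,3.75)$ | 1 | **0** | 1 |
| $(3.75,4)$ | 1 | 1 | 1 |
| $(4,5)$ | 1 | **0** | 1 |
| $(5,6)$ | 1 | **0** | **0** |

**Loss of universality.** At any given $b\in\mathcal B_a$, the error for a multilinear target is the same for every $\nu$, up to $o(1)$; see (F4) below. After training, the sample sizes needed for Gaussian and Rademacher inputs differ by a factor of about $d^{r-2}$. What separates them is the fourth moment of the first nonconstant eigenfunction of each factor.

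**Selection without prediction.** By Theorem 4.3, a large fitted $b_j$ need not mean that $x_j$ affects the regression function. Take $y=x_1\xi'$, with $\xi'$ an independent standard Gaussian and $m_4>1$. Then $f=0$, yet training multiplies $b_1$ by a factor of order $d^{1-t}$.

## 5 Conclusion

Training the bandwidths of a Gaussian product kernel removes the polynomial barrier for sparse interactions, in windows of $\gamma$ that we have determined up to their endpoints. The mechanism is a variance effect that plays no role for a fixed kernel.

Our analysis assumes a support of fixed size and a non-integer $\gamma>1$. It also uses the floor $\theta/d$ and the small initialization in (2), which keep the irrelevant bandwidths nearly equal. We have not treated training without this floor, or the unpenalized flow after time $d^c$.

## Appendix A. Examples

**Input laws.** The Gaussian law has $m_4=3$, and the uniform law on $[-\sqrt3,\sqrt3]$ has $m_4=9/5$. Every law in Assumption 2.1 with at least three support points has $m_4>1$.

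**Targets.** Assumption 4.1(b) holds whenever all members of $\mathcal I$ have the same total degree. In particular, it covers $h_r(u^\top x)$ for a sparse unit vector $u$.

**The Gaussian spectrum.** For $\nu=N(0,1)$, put $\varsigma=\sqrt{1+4b}$ and $\varrho=(\varsigma-1)/(\varsigma+1)$. By Rasmussen and Williams (2006, Section 4.3), the kernel $e^{-b(x-x')^2/2}$ has eigenpairs
$$\mu_l=(1-\varrho)\varrho^l,\qquad \phi_l(x)=\varsigma^{1/4}h_l(\sqrt\varsigma x)e^{-(\varsigma-1)x^2/4}.$$
Hence, for each fixed $l$,
$$\mu_l=b^l(1+O(b)),\qquad \|\phi_l-h_l\|_2=O(b).\tag{4}$$

## Appendix B. Proofs

In Sections B.1–B.4 we fix $b\in\mathcal B_a$ and write $k=k_b$ and $k_x=k(x,\cdot)$. Standard tools are stated in Appendix C.

### B.1 Facts about the spectrum

In one dimension,
$$e^{-b(x-x')^2/2}=\sum_{l\ge0}\psi_l(x)\psi_l(x'),\qquad \psi_l(x)=\sqrt{b^l/l!}\;x^le^{-bx^2/2}.$$
The numbers $\psi_l(x)^2$ are the Poisson weights with mean $bx^2$. Let $T_1$ be the integral operator of this kernel on $L^2(\nu)$. Denote its eigenvalues by $\mu_0\ge\mu_1\ge\cdots$, and choose each eigenfunction $\phi_l$ even or odd.

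**Lemma B.1.** For small $b$, the following hold.

1. $\sum_l\mu_l=1$, and $\sum_{l\ge L}\mu_l\le\sum_{l\ge L}\|\psi_l\|_2^2\le(Cb)^L$.
2. $\mu_0=1-b+O(b^2)$ and $\mu_1=b+O(b^2)$. In every $L^q$, $\phi_0=1+O(b)$ and $\phi_1=x+O(b)$.
3. $\psi_0\otimes\psi_0\preceq\mu_0\,\phi_0\otimes\phi_0+Cb\,T_1$.

*Proof.* The first inequality in part 1 is Weyl's inequality. The second follows from the Poisson tail bound $(bx^2)^L/L!$ and sub-Gaussianity.

For part 2, the even part of the kernel is $1+O(b)$ and its odd part is $b(xx'+O(b))$, both in $L^q(\nu\otimes\nu)$. Perturbing these two rank-one operators gives the top even and odd eigenpairs in $L^2$. The eigenvalue equation upgrades the estimates to $L^q$. Part 1 identifies these pairs with $l=0,1$ and gives $\mu_0=1-\mu_1-O(b^2)$.

For part 3, write $\psi_0=\sum_lc_l\sqrt{\mu_l}\phi_l$. Its RKHS norm is at most one, so $|c|\le1$. Since $\psi_1$ is odd,
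$$\mu_0c_0^2=\mu_0-\sum_{l\ge2}\langle\psi_l,\phi_0\rangle^2\ge\mu_0-Cb^2.$$
Thus $c$ is within $Cb$ of the first coordinate vector, which gives the claim. ∎

The product eigenvalues $\lambda_\beta=\prod_j\mu_{\beta_j}(b_j)$ form a probability distribution on multi-indices. Identify a set $B$ with its indicator. Call $\beta$ *plain* if it is a subset of $A^c$. Lemma B.1 has three consequences.

**(S1)** For bounded $|B|$,
$$\lambda_B=(1+O(\varepsilon))\,e^{-\theta}\prod_{j\in B}b_j,\qquad \Big\|\phi_B-\prod_{j\in B}x_j\Big\|_2\le C\varepsilon .$$
For the second bound, note that the inner product of these two unit vectors is $\prod_j(1-O(b_j^2))$, and $\sum_jb_j^2\le C\varepsilon^2$.

**(S2)** The indices that are not plain have total mass $O(\varepsilon)$. The plain indices of size $l\le p$ have mass $\pi_l+O(\varepsilon)$. Hence those of size greater than $p$ have mass $\pi_>+O(\varepsilon)$.

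**(S3)** $\sum_\beta\min(1,n\lambda_\beta)^2\le Cn\varepsilon^2$.

To see (S3), note that indices with $\sum_{j\notin A}\beta_j>p$ have $\lambda_\beta\le Cd^{-p-1}$. They contribute at most $Cn^2d^{-p-1}$. The remaining indices have $O(d^p)$ possible restrictions to $A^c$ and satisfy $\lambda_\beta\le(Cd^{-a})^{|\beta_A|}$. They contribute $O(d^p)$.

We also need moment bounds in $\mathcal H$. Say that a vector-valued function $g=(g_l)$ has *RKHS bound* $M$ if $\|\sum_lc_lg_l\|_{\mathcal H}\le M|c|$ for all $c$.

**Lemma B.2.** Let $g=g'+x_jg''$, where $g'$ and $g''$ have RKHS bound $M$. For every $D$,
$$g(x)\prec\|g\|_2+d^{-D}M .$$

*Proof.* Let $\psi_\beta$ denote the product features. For each fixed $N\ge1$, sub-Gaussianity gives
$$\sum_\beta N^{|\beta|}\|\psi_\beta\|_2^2=\mathbb E\exp\Big((N-1)\sum_jb_jx_j^2\Big)\le C_N.\tag{5}$$
Fix $q\ge4$ and $\delta>0$. Let $J$ consist of the indices with $|\beta|<L=\lceil\delta\log d\rceil$ and $\max_j\beta_j<L_0$. Put $\Delta=\sum_{\beta\notin J}\psi_\beta^2\le1$. By (5) and Lemma B.1(1), a constant $L_0$ independent of $\delta$ can be chosen so that $\mathbb E\Delta\le Cd^{-2qD}$.

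Expand $g'$ and $g''$ in the $\psi_\beta$ with coefficients of minimal norm, and keep the terms in $J$. This gives
$$|g-\Psi P|\le M(1+|x_j|)\Delta^{1/2},\qquad \Psi=e^{-\sum_jb_jx_j^2/2}\le1 .$$
The right side of the first inequality has $L^q$ norm $O(d^{-D}M)$. The polynomial $P$ has total degree at most $L$, and degree at most $L_0$ in each variable. Lemma C.3 gives $\|P\|_q\le C^L\|P\|_2$, with $C$ independent of $\delta$.

Since $\sum_jb_jx_j^2=\theta+O_\prec(\varepsilon)$, we have $\Psi\ge e^{-\theta}$ with high probability. Hölder's inequality then gives $\|P\|_2\le e^\theta\|\Psi P\|_2+\frac12\|P\|_2$. Thus $\|\Psi P\|_q\le2e^\theta C^L\|\Psi P\|_2$. As $\delta$ is arbitrary, the lemma follows. ∎

**Lemma B.3.** For weights $c_\beta\in[0,1]$, let $k^c(x,x')=\sum_\beta c_\beta\lambda_\beta\phi_\beta(x)\phi_\beta(x')$. For independent $x,x'$ and every $D$,
$$k^c(x,x)\prec\sum_\beta c_\beta\lambda_\beta+d^{-D},\qquad k^c(x,x')\prec\Big(\sum_\beta c_\beta^2\lambda_\beta^2\Big)^{1/2}+d^{-D},\tag{6}$$
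$$k^c(x,x)=\sum_\beta c_\beta\lambda_\beta+O_\prec(\varepsilon).\tag{7}$$

*Proof.* The first bound is Lemma B.2 for the family $(\sqrt{c_\beta\lambda_\beta}\phi_\beta)$. For the second, apply Lemma B.2 in $x'$, and then the first bound with weights $c_\beta^2\lambda_\beta$.

For (7), note that $(\lambda_\beta\phi_\beta(x)^2)_\beta$ is a product probability distribution whose $j$th factor depends only on $x_j$. Replacing that factor by the point mass at zero changes $k^c(x,x)$ by at most $1-\mu_0\phi_0(x_j)^2\prec b_j$. Now apply Lemma C.1. ∎

### B.2 Leave-one-out estimates

Let $u=u(x,y)$ take values in a separable Hilbert space, with $u\prec1$. Write $u_i=u(X_i,Y_i)$, and let $\hat u$ be the KRR fit to these labels. Operators act coordinatewise, and squared norms are summed over coordinates. Define
$$u^*=(I-S)\,\mathbb E[u\mid x],\qquad \tilde u=u-u^*(x).$$
We have $\|u^*\|_2\prec1$ and $\|u^*\|_{\mathcal H}\prec\sqrt n$. Lemma B.2 therefore gives $\tilde u\prec1$.

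**Lemma B.4.** We have
$$\|\hat u-u^*\|_2\prec\varepsilon,\qquad R_{ii}=\frac1{\bar\rho}+O_\prec(\varepsilon),\qquad (Ru)_i=\frac{\tilde u_i}{\bar\rho}+O_\prec(\varepsilon).$$

*Proof.* Split $k=k^{\rm lo}+k^{\rm hi}$ according to whether $\lambda_\beta\ge1/n$. A plain index is low exactly when its size is at most $p$. By (S2), (S3) and Lemma B.3,
$$\sum_{\beta\text{ low}}\phi_\beta(x)^2\prec n\varepsilon^2,\qquad \|k_x^{\rm hi}\|_2+|k^{\rm hi}(x,x')|\prec\frac\varepsilon{\sqrt n},\qquad k^{\rm hi}(x,x)=\pi_>+O_\prec(\varepsilon).\tag{8}$$
Apply Lemma C.2 with $\lambda=(\log n)^3/n$. With high probability,
$$n\|g\|_2^2\le2\sum_i|g(X_i)|^2+(\log n)^3\|g\|_{\mathcal H}^2\qquad\text{for all }g\in\mathcal H.\tag{9}$$
All quantities below have polynomially bounded moments, so the exceptional event does not affect the estimates.

**Step 1. The fitted function.** Put $\alpha_i^0=\tilde u_i/\bar\rho$. Since $nTS=\bar\rho(I-S)$, we have $\mathbb E\sum_i\alpha_i^0k_{X_i}=u^*$. Decompose the centered sum into its low and high parts:
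$$\sum_i\alpha_i^0k_{X_i}-u^*=\zeta_{\rm lo}+\zeta_{\rm hi}.$$
Lemma C.1 and (8) give
$$\|T^{-1}\zeta_{\rm lo}\|_2\prec n\varepsilon,\qquad \|\zeta_{\rm hi}\|_2\prec\varepsilon.$$

The function $\zeta_{\rm hi}-\alpha_i^0k^{\rm hi}_{X_i}$ is independent of observation $i$. Its $L^2$ norm is $O_\prec(\varepsilon)$ and its RKHS norm is $O_\prec(n)$. By Lemma B.2 and (8),
$$e_i:=\zeta_{\rm hi}(X_i)-\pi_>\alpha_i^0\prec\varepsilon .$$

Let $g=\hat u-u^*-\zeta_{\rm hi}$. The normal equation $\sum_i(u_i-\hat u(X_i))k_{X_i}=\rho\hat u$ becomes
$$\sum_ig(X_i)k_{X_i}+\rho g=\rho\zeta_{\rm lo}-\sum_ie_ik_{X_i}.$$
Take the RKHS inner product with $g$. With $Q^2=\sum_i|g(X_i)|^2+\rho\|g\|_{\mathcal H}^2$, we obtain
$$Q^2\le\rho\|T^{-1}\zeta_{\rm lo}\|_2\|g\|_2+\Big(\sum_i|e_i|^2\Big)^{1/2}Q .$$
By (9), $\|g\|_2\le C(\log n)^{3/2}Q/\sqrt n$. Hence $Q\prec\sqrt n\,\varepsilon$ and $\|g\|_2\prec\varepsilon$. This proves the first claim.

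**Step 2. The diagonal of $R$.** By Lemma C.4, $1/R_{ii}-\rho$ is the supremum of $g(X_i)^2$ subject to
$$\|g\|_{\mathcal H}^2+\rho^{-1}\sum_{l\ne i}g(X_l)^2\le1.$$
By (9) for $n-1$ observations, every such $g$ has $\|g\|_2\le C(\log n)^{3/2}/\sqrt n$. Also
$$|g(X_i)|\le\|g\|_2\Big(\sum_{\beta\text{ low}}\phi_\beta(X_i)^2\Big)^{1/2}+k^{\rm hi}(X_i,X_i)^{1/2}.$$
So the supremum is at most $\pi_>+O_\prec(\varepsilon)$. Taking $g$ proportional to $k^{\rm hi}_{X_i}$ shows that it is at least
$$k^{\rm hi}(X_i,X_i)-\rho^{-1}\sum_{l\ne i}k^{\rm hi}(X_i,X_l)^2=\pi_>+O_\prec(\varepsilon).$$

**Step 3. The dual coefficients.** Apply Step 1 to the fit $\hat u^{(i)}$ that omits observation $i$. Replacing $n$ by $n-1$ changes $S$ by $O(1/n)$. Independence and Lemma B.2 therefore give $\hat u^{(i)}(X_i)=u^*(X_i)+O_\prec(\varepsilon)$. The last claim follows from $(Ru)_i=R_{ii}(u_i-\hat u^{(i)}(X_i))$. ∎

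### B.3 Proof of Theorem 3.2

Fix $j$. Put $\mathbf D=\operatorname{diag}(X_{ij})_{i\le n}$, $V=\mathbb E[x_j^2\tilde y^2]$ and $z=(1+b_j/b_0)^{-1}$. Differentiating the kernel gives
$$\partial_jK=\mathbf DK\mathbf D-\tfrac12(\mathbf D^2K+K\mathbf D^2).$$
Introduce the $\mathcal H$-valued variables
$$u=x_jk_x,\qquad U=n^{-1/2}\sum_i\alpha_iu_i.$$
Note that $|u|=|x_j|$. Using $K\alpha=Y-\rho\alpha$ and $KR=I-\rho R$, we get
$$\frac1n\alpha^\top(\partial_jK)\alpha=|U|^2+\frac1n\sum_iX_{ij}^2(\rho\alpha_i^2-\alpha_iY_i),\tag{10}$$
$$\frac1n\operatorname{tr}(R\,\partial_jK)=\frac1n\sum_i\langle u_i,(Ru)_i\rangle_{\mathcal H}+\frac1n\sum_iX_{ij}^2(\rho R_{ii}-1).\tag{11}$$

**Step 1. The residual of $u$.** In the basis $(\sqrt{\lambda_\beta}\phi_\beta)$, the coordinates of $u$ are $u_\beta=\sqrt{\lambda_\beta}\,x_j\phi_\beta(x)$. Those of $\tilde u$ are $Su_\beta$. Define $u^\circ_\beta=c_\beta u_\beta$, where
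$$c_\beta=\begin{cases}z,&\beta\text{ plain},\ \beta_j=0,\ |\beta|=p,\\ 1,&\beta\text{ plain},\ \beta_j=0,\ |\beta|>p,\\ 0,&\text{otherwise.}\end{cases}$$
We claim that
$$\tilde u-u^\circ\prec\sqrt\varepsilon.\tag{12}$$

The indices that are not plain, or have $\beta_j\ge1$, carry mass $O(\varepsilon)$. Since $\|S\|\le1$, (6) shows that they contribute $O_\prec(\varepsilon)$ to $\|\tilde u-u^\circ\|_2^2$.

For a plain $B$ not containing $j$, Lemma B.1 gives $\|x_j\phi_B-\phi_{B\cup j}\|_2\le Cb_j$. Moreover, $|s_{B\cup j}-c_B|\le C\varepsilon$ in each of the three cases:

- if $|B|<p$, then $n\lambda_{B\cup j}\ge cd^t$;
- if $|B|=p$, then $n\lambda_{B\cup j}/\bar\rho=(1+O(\varepsilon))b_j/b_0$;
- if $|B|>p$, then $n\lambda_{B\cup j}\le Cd^{t-1}$.

These indices contribute $O(\varepsilon^2)$. This proves (12) in $L^2$. Lemma B.2, applied to $(u-u^\circ)-u^*$, gives all moments.

**Step 2. The trace.** By (7) and (S2),
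$$\langle u,u^\circ\rangle_{\mathcal H}=x_j^2(\pi_pz+\pi_>)+O_\prec(\varepsilon).$$
Insert this, Lemma B.4 and (12) into (11). The result is
$$\frac1n\operatorname{tr}(R\,\partial_jK)=\frac{\pi_pz+\pi_>+\rho}{\bar\rho}-1+O_\prec(\sqrt\varepsilon)=\kappa z+O_\prec(\sqrt\varepsilon).\tag{13}$$

**Step 3. Replacing $U$ by an independent sum.** Let $\tilde Y_i=Y_i-f_b(X_i)$ and
$$U^\circ=\frac1{\bar\rho\sqrt n}\sum_i\tilde Y_iu_i^\circ .$$
Delete observation $i$, keeping the factor $n^{-1/2}$. By Lemma C.4, this changes $U-U^\circ$ by
$$\frac1{\sqrt n}\left(\frac{\alpha_i(Ru)_i}{R_{ii}}-\frac{\tilde Y_iu_i^\circ}{\bar\rho}\right)\prec\sqrt{\varepsilon/n},$$
where we used Lemma B.4 and (12). Lemma C.1 yields
$$U=\mathbb EU+U^\circ-\mathbb EU^\circ+O_\prec(\sqrt\varepsilon).$$

Flipping the sign of a coordinate $l\notin A$ in all observations preserves $K$, $Y$ and the law of the data. Hence $\bar\alpha$ is even in $x_l$. So is $f_b$, because $T$ commutes with sign flips.

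If $c_B\ne0$, then $B$ is nonempty because $p\ge1$, and $u_B$ is odd in every coordinate of $B$. It follows that $\mathbb E[\tilde yu^\circ]=0$ and that $\mathbb EU$ is orthogonal to $U^\circ$. By definition, $|\mathbb EU|^2=\Sigma_j/\bar\rho$.

**Step 4. The norm of $U^\circ$.** We have
$$|U^\circ|^2=\frac1{n\bar\rho^2}\sum_{i,l}\tilde Y_i\tilde Y_lX_{ij}X_{lj}\,k^{c^2}(X_i,X_l).$$
By (7), the diagonal terms sum to $V(\pi_pz^2+\pi_>)/\bar\rho^2+O_\prec(\varepsilon)$.

Each off-diagonal summand is centered given either of its two observations. By (6), it is $O_\prec(d^{-p/2})$ before division by $n$. Apply Lemma C.1 first to the sum over $l\neq i$ given observation $i$, and then to the whole sum. The off-diagonal part is $O_\prec(d^{-p/2})$, and $d^{-p/2}\le\varepsilon$. Therefore
$$|U|^2=\frac{\Sigma_j}{\bar\rho}+\frac{V(\pi_pz^2+\pi_>)}{\bar\rho^2}+O_\prec\big(\sqrt\varepsilon(1+\Sigma_j)\big).$$

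**Step 5. Conclusion.** By Lemma B.4, the last sum in (10) equals $\rho V/\bar\rho^2-(V+\Gamma_j)/\bar\rho+O_\prec(\varepsilon)$. Hence
$$\frac1n\alpha^\top(\partial_jK)\alpha=\frac{\Sigma_j-\Gamma_j+\kappa z^2V}{\bar\rho}+O_\prec\big(\sqrt\varepsilon(1+\Sigma_j)\big).$$
The same lemma gives $Y^\top\alpha/n=Z/\bar\rho+O_\prec(\varepsilon)$. Substitute these estimates and (13) into (1), and use
$$z^2V/Z-z=z^2(\chi_j-b_j/b_0).$$
A union bound over $j$ proves (3). ∎

### B.4 Proof of Proposition 3.3

By Lemma B.4, in $L^2$,
$$nT\bar\alpha=\mathbb E\hat f_b=f_b+O_\prec(\varepsilon),\qquad \bar\rho\bar\alpha=f-f_b+O_\prec(\varepsilon).$$
Adding the two gives $\|g-f\|_2\prec\varepsilon$.

Multiplication by $x_j$ sends $\psi_\beta$ to $\sqrt{(\beta_j+1)/b_j}$ times the feature with $\beta_j$ raised by one. Therefore
$$b_j\Sigma_j=n\bar\rho\sum_\beta\beta_j\langle\bar\alpha,\psi_\beta\rangle^2,\qquad \mathcal E=n\bar\rho\langle\bar\alpha,T\bar\alpha\rangle=n\bar\rho\sum_\beta\langle\bar\alpha,\psi_\beta\rangle^2 .$$
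Sum the first identity over $j$. The terms with $|\beta|\le\log d$ contribute at most $\mathcal E\log d$. The others contribute at most $n^{-2}$, by (5) with $N$ large.

For the lower bound, replace $\beta_j$ by $\mathbf 1\{\beta_j\ge1\}$. The resulting quadratic form is that of $n\bar\rho T$ with its $j$th tensor factor $T_1$ replaced by $T_1-\psi_0\otimes\psi_0$. Lemma B.1(3) completes the proof. ∎

### B.5 The gradient field for polynomial targets

Suppose Assumption 4.1 holds. For $\beta\in\mathcal I$, define
$$\Lambda_\beta=n\prod_jb_j^{\beta_j},\qquad s^\circ_\beta=\frac{\bar\rho}{\bar\rho+e^{-\theta}\Lambda_\beta},\qquad W_\beta=\min(\Lambda_\beta,\Lambda_\beta^{-1}),\qquad W=\sum_{\beta\in\mathcal I}W_\beta .$$
Thus $W_\beta\asymp s_\beta^\circ(1-s_\beta^\circ)$ is small unless the term $\beta$ is partly fitted. Also put
$$\chi_j^\circ=\frac{\operatorname{Cov}(\xi^2,x_j^2)+(m_4-1)\sum_{\beta\in\mathcal I}\beta_jf_\beta^2s_\beta^\circ}{\sigma^2+\sum_{\beta\in\mathcal I} f_\beta^2s_\beta^\circ},\qquad F_j=\kappa\,\frac{\chi_j^\circ-b_j/b_0}{(1+b_j/b_0)^2}.$$
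Both are bounded. Let $\mathcal B_a^+$ be defined like $\mathcal B_a$, but allowing $0\le b_j-\theta/d\le2n^{-4}$ for $j\notin A$.

**Lemma B.5.** Fix $\delta>0$ and put $\eta=\varepsilon^{1/4}$. With high probability, the following hold simultaneously for all $b\in\mathcal B_a^+$:
$$|G_j|\le d^\delta W+\eta\qquad(j\notin A),\tag{F1}$$
$$G_j\ge F_j+\frac c{b_j}\sum_{\beta\in\mathcal I:\,\beta_j\ge1}W_\beta-CW-\eta\qquad(j\in A),\tag{F2}$$
$$G_j\le F_j+\frac{d^\delta}{b_j}(W+\varepsilon^2)+\eta\qquad(j\in A),\tag{F3}$$
$$\Big\|\hat f_b-\sum_{\beta\in\mathcal I}f_\beta(1-s_\beta^\circ)h_\beta\Big\|_2\le d^\delta\varepsilon.\tag{F4}$$
For multilinear $f$, the quantity $W+\varepsilon^2$ in (F3) may be replaced by $\sum_{\beta\in\mathcal I}\Lambda_\beta$.

*Proof.* **Step 1. A fixed $b\in\mathcal B_a$.** By (S1), or its analogue from (4), each $\beta\in\mathcal I$ satisfies
$$n\lambda_\beta=(1+O(\varepsilon))e^{-\theta}\Lambda_\beta,\qquad \|\phi_\beta-h_\beta\|_2\le C\varepsilon.$$
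Thus $f_b=\sum_\beta f_\beta(1-s_\beta^\circ)h_\beta+O(\varepsilon)$ in $L^2$. Lemma B.4 now gives (F4).

In both cases of Assumption 4.1, for $\beta,\beta'\in\mathcal I$,
$$\mathbb E[x_j^2h_\beta h_{\beta'}]=\mathbf 1\{\beta=\beta'\}\big(1+(m_4-1)\beta_j\big).$$
Since $f_b(x)\prec1$, Hölder's inequality gives
$$|\chi_j-\chi_j^\circ|+|\Gamma_j|\le CW+O_\prec(\varepsilon).$$

Proposition 3.3 gives $g_\beta=f_\beta+o(1)$ for $\beta\in\mathcal I$, and $\mathcal E\le CW+O_\prec(\varepsilon^2)$. Its two inequalities and Theorem 3.2 prove (F2) and (F3).

For $j\notin A$ we have $\chi_j^\circ=0$ and $|F_j|\le Cd^{t-1}$. The corresponding $\Sigma_j$ are all equal, by exchangeability. Hence $\Sigma_j\le C(\mathcal E\log d+n^{-2})$, which proves (F1).

**Step 2. Multilinear targets.** We have
$$\bar\alpha(x)=\sum_{\beta\in\mathcal I}f_\beta\,\mathbb E\Big[\sum_lR_{1l}h_\beta(X_l)\,\Big|\,X_1=x\Big].$$
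The matrix $R$ is unchanged when a coordinate is flipped in all observations. So the term indexed by $\beta$ is odd in each coordinate of its support. This remains true after applying $\bar\rho+nT$.

An eigenfunction with this parity has eigenvalue at most $C\Lambda_\beta/n$, by Lemma B.1(1). Hence $\mathcal E\le C\sum_\beta\Lambda_\beta$. Since also $W\le\sum_\beta\Lambda_\beta$, the improved form of (F3) follows.

**Step 3. Uniformity.** Take a union bound over a grid of mesh $n^{-4}$ in $\mathcal B_a$, which has $O(n^{4|A|})$ points. Every point of $\mathcal B_a^+$ is within $\ell^1$ distance $2dn^{-4}$ of the grid.

With $M=\max_{i,j}|X_{ij}|\prec1$, we have
$$\|\partial_jK\|\le2nM^2,\qquad \|\partial_l\partial_jK\|\le4nM^4,\qquad \|R\|\le\rho^{-1}.$$
Differentiating (1) and $\hat f_b$ gives
$$\sup_b|G_j|\prec n,\qquad \sup_b|\partial_lG_j|+\sup_b\|\partial_l\hat f_b\|_2\prec n^2.\tag{14}$$
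Moving to the grid therefore changes $G_j$ and $\hat f_b$ by $O_\prec(1/d)$. It changes each $b_j$ by a relative amount $O(dn^{-4})$. These changes are absorbed by using a smaller $\delta$ in Step 1 and by the gap between $\varepsilon^{1/3}$ and $\eta$. ∎

### B.6 Proof of Theorem 4.2

Let $a_*=\min\{t,1-t,\gamma/(r+1)\}$ and fix $0<\delta<a_*/6$. Set
$$b_*=d^{-a_*},\qquad a=a_*-3\delta,\qquad \bar b=d^{-a}.$$
Then $\varepsilon^2+b_0\le Cb_*$ and $nb_*^{r+1}\ge c$. Choose $0<c_0\le\delta$ with $d^{c_0}\eta\to0$.

We work on the event of Lemma B.5, after which the argument is deterministic. At first we consider times $\tau\le d^{c_0}$ before the flow leaves $\mathcal B_a^+$.

**Step 1. Little time is spent with a term partly fitted.** Define
$$\Phi=\sum_{j\in A}\Big(\min(v_j,b_*)+\frac\theta d\log\min(v_j,b_*)\Big).$$
For almost every $\tau$,
$$\dot\Phi=\sum_{j\in A:\,v_j<b_*}b_jG_j .$$
By (F2), this is at least $c\sum W_\beta-Cb_*$, where the sum runs over the terms that contain a coordinate with $v_j<b_*$. Every other term has $W_\beta\le(nb_*^r)^{-1}\le Cb_*$. Hence $\dot\Phi\ge cW-Cb_*$.

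On the other hand, $\Phi(\tau)-\Phi(0)\le|A|(b_*+4\theta d^{-1}\log n)\le Cb_*$. It follows that
$$\int_0^\tau W\le Cb_*(1+\tau).\tag{15}$$

**Step 2. The flow stays in $\mathcal B_a^+$.** For $j\notin A$, (F1) and (15) give
$$|\log(n^4v_j(\tau))|\le Cd^{2\delta}b_*+\eta\tau=o(1).$$
For $j\in A$ we have $v_jF_j\le Cb_0$. So (F3) gives
$$\dot v_j\le Cb_0+d^\delta(W+\varepsilon^2)+\eta\bar b .$$
Integrating, $v_j(\tau)\le Cd^{2\delta}b_*+\eta\tau\bar b=o(\bar b)$. Thus the flow does not leave $\mathcal B_a^+$ before time $d^{c_0}$.

**Step 3. Every term is fitted.** Put $\Lambda_*=(d^\delta\bar b)^{-1}$. A constant term has $\Lambda_0=n\ge\Lambda_*$ throughout. Fix a nonzero $\beta\in\mathcal I$, and let $j$ range over its support.

If $1\le\Lambda_\beta\le\Lambda_*$, then (F2) gives
$$G_j\ge cd^\delta-C\ge1.\tag{16}$$
So $\Lambda_\beta$ increases on this range, and it cannot cross either endpoint downward. In particular, the times at which $\Lambda_\beta<1$ form an initial interval, possibly empty.

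Suppose first that $m_4>1$. On the initial interval, $s_\beta^\circ\ge c$ and hence $\chi_j^\circ\ge c$. By (F2), there are $c_1,c_2>0$ such that
$$\frac d{d\tau}\log v_j\ge c_2-CW\qquad\text{whenever }v_j\le c_1b_0 .$$
Together with (15), this gives
$$v_j(\tau)\ge\tfrac12\min\{c_1b_0,\ n^{-4}e^{c_2\tau}\}.$$
After time $C\log d$, every such $j$ therefore has $b_j\ge cd^{-\omega}$ for the rest of the interval. If $m_4=1$, this last bound holds from time zero, because $\omega=1$.

In either case, (F2) then gives
$$G_j\ge\frac{c\Lambda_\beta}{b_j}-C\ge c\,nd^{-(r-1)\omega}-C\ge1.\tag{17}$$
We have shown that, starting from a time $O(\log d)$ at which $v_j\ge n^{-4}/2$, either (16) or (17) holds until $\Lambda_\beta$ reaches $\Lambda_*$. Since $v_j\le1$, this takes a further time $O(\log d)$. Hence $\Lambda_\beta\ge\Lambda_*$ for all $C\log d\le\tau\le d^{c_0}$.

**Step 4. The generalization error.** At these times, $s_\beta^\circ\le Cd^\delta\bar b\le Cd^\delta\varepsilon$ for all $\beta\in\mathcal I$. By (F4),
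$$\|\hat f_{b(\tau)}-f\|_2^2\le Cd^{2\delta}\varepsilon^2\le Cd^{8\delta-\min\{t,\,1-t,\,2\gamma/(r+1)\}}.$$
Taking $8\delta<\epsilon$ completes the proof. ∎

### B.7 Proof of Theorem 4.3 and Remark 4.5

Put $\vartheta=(r-1)\omega-\gamma>0$. Apply Lemma B.5 with $a=t/2$ and with $\delta<\min\{\vartheta,t,1-t\}/4$.

As long as $b_j\le Cd^{-\omega}$ for all $j\in A$, we have
$$W\le\sum_{\beta\in\mathcal I}\Lambda_\beta\le Cd^{-\omega-\vartheta},\qquad \chi_j^\circ=\chi_j^*+o(1).\tag{18}$$
Choose $c>0$ so that $d^c(d^{\delta-\vartheta}+\eta+d^\delta\varepsilon)\to0$. By (F1), the coordinates outside $A$ have $G_j=o(d^{-c})$. They therefore keep $v_j=(1+o(1))n^{-4}$ up to time $d^c$.

*Case $m_4>1$.* Consider the box
$$b_j\le(\max\{\chi_j^*,0\}+\epsilon)\,b_0,\qquad j\in A.$$
The flow starts inside it, and (18) holds there. On the $j$th face, $F_j\le-c_\epsilon$ for some constant $c_\epsilon>0$. The multilinear form of (F3) gives
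$$G_j\le-c_\epsilon+C_\epsilon d^{\delta-\vartheta}+\eta<0.$$
So the flow cannot leave the box before time $d^c$.

If $b_j\le(\chi_j^*-\epsilon)b_0$, then (F2) bounds $G_j$ below by a positive constant. Hence $b_j$ exceeds this level by time $C_\epsilon\log d$ and does not return below it. For $j\notin A$ we have $\chi_j^*=0$ and $b_j/b_0\to0$. This proves part 2.

*Case $m_4=1$.* Here $\chi_j^\circ=\chi_j^*=0$, so $F_j\le0$. While all $v_j\le2n^{-4}$, (18) and the multilinear form of (F3) give $G_j\le Cd^{\delta-\vartheta}+\eta$ for $j\in A$. Thus all $v_j$ remain below $2n^{-4}$ up to time $d^c$, and $b_j/b_0\to0$.

In both cases, part 1 follows from (F4) and (18). ∎

For Remark 4.5, weight decay replaces $G_j$ by $G_j-d^{-c}$. The coordinates that were kept below $2n^{-4}$ are then nonincreasing, and the signs at the other barriers are unchanged. The argument therefore applies for all time.

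For the discrete updates, interpolate $\log v$ linearly over time steps of length $n^{-4}$. By (14), the gradient changes by $O_\prec(1/n)$ within a step. The interpolated path thus satisfies the same differential inequalities with $2\eta$ in place of $\eta$, and both proofs apply.

## Appendix C. Auxiliary Results

**Lemma C.1 (Efron–Stein moment bound).** Let $F$ be a Hilbert-valued function of independent variables, and let $F_i$ not depend on the $i$th variable. For $q\ge2$,
$$(\mathbb E|F-\mathbb EF|^q)^{2/q}\le C_q\sum_i(\mathbb E|F-F_i|^q)^{2/q}.$$

The $i$th Doob martingale difference has $q$-norm at most twice that of $F-F_i$. The bound follows from the Hilbert-valued square function inequality (Burkholder, 1988) and Minkowski's inequality.

**Lemma C.2 (operator concentration).** Let $k(x,x)\le1$ and $T_X=n^{-1}\sum_ik_{X_i}\otimes k_{X_i}$, and regard $T$ as an operator on $\mathcal H$. For $\lambda>0$, with probability at least $1-\delta$,
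$$\|(T+\lambda)^{-1/2}(T-T_X)(T+\lambda)^{-1/2}\|\le C\left(\frac L{n\lambda}+\sqrt{\frac L{n\lambda}}\right),\qquad L=\log\frac{4(\|T\|+\lambda)}{\delta\lambda\|T\|}.$$

This is the operator Bernstein inequality (Fischer and Steinwart, 2020, Theorem 27), in the form used by Zhou et al. (2026).

**Lemma C.3 (hypercontractivity).** Let $P$ be a Hilbert-valued polynomial of total degree at most $L$, and of degree at most $L_0$ in each variable. For $q\ge2$, we have $\|P\|_q\le C^L\|P\|_2$, with $C=C(q,L_0,\nu)$.

The $L^q(\nu)$ and $L^2(\nu)$ norms are equivalent on univariate polynomials of degree at most $L_0$. So there is $c>0$ such that $\|s+ch\|_q\le\|s+h\|_2$ for all real $s$ and all centered polynomials $h$ of that degree. Tensorization gives the scalar statement (O'Donnell, 2014, Chapter 10), and Minkowski's inequality gives the Hilbert-valued one.

**Lemma C.4 (leave-one-out identities).** Let the superscript $(i)$ denote deletion of observation $i$. The Schur complement formula gives
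$$(Ru)_i=R_{ii}\big(u_i-\hat u^{(i)}(X_i)\big),\qquad Y^\top Ru-Y^{(i)\top}R^{(i)}u^{(i)}=\frac{(RY)_i(Ru)_i}{R_{ii}}.$$
Together with the Woodbury identity, it also gives
$$\frac1{R_{ii}}=\rho+\sup\Big\{g(X_i)^2:\ \|g\|_{\mathcal H}^2+\rho^{-1}\sum_{l\ne i}g(X_l)^2\le1\Big\}\in[\rho,\rho+1].$$
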